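# Vector discrete problems: the exact threshold for the existence of $s$–efficient solutions and for finding one by linear convolution of criteria

Claude

*Autonomous unpublished manuscript*

**Abstract**

A valuation of an $n$–criteria problem is $s$–efficient if no other valuation is better in more than $s$ times as many criteria as it is worse. We prove that a finite problem has an $s$–efficient valuation minimizing a positive linear convolution of criteria whenever the optimal valuations of every such convolution form a set of dimension at most $s$.

This settles the existence question for every class of criteria on a finite set that is closed under linear convolution and has nonempty interior. All problems of the class have an $s$–efficient solution if and only if no interior function of the class has more than $s+1$ minimizers. The sharp threshold is $s=2^d-1$ for convex criteria on the integer points of a bounded convex set in $\mathbf R^d$, and $s=d$ for submodular criteria on $\{0,1\}^d$.

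We also extend Greenberg's theorem to $k$ integer and $m$ continuous variables in a compact convex set. For lower semicontinuous quasi-convex criteria, every quota above $1-2^{-k}/(m+1)$ leaves an undominated alternative, and this bound is sharp.

## 1 Definitions and main lemma

Let criteria $f=(f_1,\dots,f_n):X\to\mathbf R^n$, $n\ge2$, be minimized on a nonempty set of alternatives $X$, and let $Y=f(X)$ be the set of valuations. We are mainly interested in finite sets $Y$. The lemma and Theorem 1 need only that $\operatorname{conv}Y$ be a polytope.

Put $N_n=\{1,\dots,n\}$. Let $(z)^+$ and $(z)^-$ be the numbers of positive and negative coordinates of $z\in\mathbf R^n$. Following Emelichev and Pashkevich [1] (see also [2]), for an integer $s\ge1$ we write

$$y'\prec_s y\iff s\,(y'-y)^+<(y'-y)^-,$$

$$C_s^n(Y)=\{y\in Y:\ \text{there is no } y'\in Y \text{ with } y'\prec_s y\}.$$

The elements of $C_s^n(Y)$ are the *$s$–efficient* valuations. The value $s=1$ gives the majority principle, and $s\ge n-1$ gives the Pareto principle. In matching theory, $s$–efficiency is known as having unpopularity factor at most $s$ [3].

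For a weight vector $\lambda>0$, i.e. one with all coordinates positive, put

$$\Lambda^n(Y,\lambda)=\arg\min\{\lambda\cdot y:\ y\in Y\},\qquad \Lambda^n(Y)=\bigcup_{\lambda>0}\Lambda^n(Y,\lambda).$$

Thus $\Lambda^n(Y)$ is the set of valuations that linear convolution can produce. In discrete problems it often misses efficient valuations [4], and the positive results of [1,5] impose conditions on the criteria or transform them. In particular, it is proved in [1] that $C_s^n(Y)\subseteq\Lambda^n(Y)$, $s\le n-1$, for a finite set $Y\subset\mathbf R^n_+$ with

$$y_i<y'_i\ \Longrightarrow\ (s+1)y_i\le y'_i\qquad(y,y'\in Y,\ i\in N_n).\tag{1}$$

Condition (1) requires the values of each criterion to grow geometrically. Moreover, the inclusion can hold simply because $C_s^n(Y)$ is empty. So the basic question remains: for which $s$ does a problem have an $s$–efficient solution, and when does linear convolution reach one?

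Existence has been studied in voting theory for a related principle. Let $\mathcal W$ be a family of nonempty subsets of $N_n$. The *core* of $\mathcal W$ consists of the valuations $y\in Y$ for which there are no $y'\in Y$ and $W\in\mathcal W$ with $y'_i<y_i$ for all $i\in W$. The *Nakamura number* $\nu(\mathcal W)$ is the least number of members of $\mathcal W$ with empty intersection, or $\infty$ if there are no such members. For the quota rule $\mathcal W=\{W:|W|\ge q\}$, $q\in N_n$, and an integer $h\ge1$ we have

$$\nu(\mathcal W)>h\iff q>(1-1/h)\,n.\tag{2}$$

An $s$–efficient valuation lies in the core of every quota $q>sn/(s+1)$. With ties, $s$–efficiency is a stronger requirement, since a tied criterion does not count in favour of $y$.

The core is known to be nonempty in the following cases:

- $X$ is finite and $\nu(\mathcal W)>|X|$ (Nakamura [6]);
- $X\subset\mathbf R^d$ is compact and convex, preferences are continuous and convex, and $\nu(\mathcal W)>d+1$ (Greenberg [7] for quotas, Schofield [8] and Strnad [9] in general);
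- $\mathcal W$ is the majority rule and preferences are single-peaked on a line or a tree (Black [10], Demange [11]).

For integer programs the first bound grows with the number of feasible points, and the second does not apply. Helly's theorem and the centerpoint theorem have integer and mixed-integer versions [12–14], but we know of no such version of Greenberg's theorem.

We show that both existence and solvability are governed by the number

$$\delta(Y)=\max_{\lambda>0}\ \dim\Lambda^n(Y,\lambda),$$

where $\dim$ is the affine dimension. Theorem 1 states that $\delta(Y)\le s$ implies $C_s^n(Y)\cap\Lambda^n(Y)\ne\emptyset$, with no condition on the scales and with ties allowed. Theorem 2 turns this into a necessary and sufficient condition for every class of criteria on a finite set that is closed under linear convolution and has nonempty interior. Section 4 computes the threshold for convex and submodular criteria and treats mixed-integer problems.

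These results rest on the following lemma. It is in the spirit of the Gale–Nikaido–Debreu excess demand lemma [15]; what matters here is the bound on $|T|$. A related dimension principle is Karasev's central point theorem for maps of a simplex to a space of given dimension [16]. Neither result is used in the proof.

**Lemma.** *Let $P=\operatorname{conv}Y$ be a polytope with vertex set $V$, and let $F:V\to Y$ be an arbitrary map. Then there are a nonempty set $T\subseteq V\cap\Lambda^n(Y)$ with $|T|\le\delta(Y)+1$ and numbers $\pi_y>0$ such that, in every coordinate,*

$$\sum_{y\in T}\pi_y\,(F(y)-y)\ge0.\tag{3}$$

**Proof.** Note that $V\subseteq Y$. After a translation we may assume that all points of $P$ have positive coordinates. Triangulate $P$ without new vertices, and extend $F$ affinely to each simplex. This gives a continuous map $\varphi:P\to P$.

For a positive integer $M$ and $z\in P$, let $r_M(z)$ be the minimizer over $w\in P$ of

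$$\sum_{i=1}^n w_i^2+M\sum_{i=1}^n\bigl(\max\{0,w_i-z_i\}\bigr)^2.\tag{4}$$

The function (4) is continuous in $(w,z)$ and strictly convex in $w$. Hence $r_M(z)$ is unique and continuous in $z$. By Brouwer's theorem there is $z^M\in P$ with

$$z^M=r_M(\varphi(z^M)).$$

Let $\lambda$ be the gradient of (4) with respect to $w$ at $w=z^M$, $z=\varphi(z^M)$. Then $\lambda_i\ge2z^M_i>0$. By the first order optimality condition, $z^M$ minimizes $\lambda\cdot w$ on $P$.

Let $T_M$ be the vertex set of the simplex of the triangulation that contains $z^M$ in its relative interior. All points of $T_M$ also minimize $\lambda\cdot w$, and they are affinely independent. Therefore

$$T_M\subseteq\Lambda^n(Y,\lambda),\qquad |T_M|\le\delta(Y)+1.$$

Comparing the values of (4) at $w=z^M$ and at $w=\varphi(z^M)$, we get

$$M\sum_{i=1}^n\bigl(\max\{0,z^M_i-\varphi_i(z^M)\}\bigr)^2\le\max_{w\in P}\sum_{i=1}^n w_i^2.\tag{5}$$

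Choose a sequence $M\to\infty$ along which $T_M$ is a fixed set $T$ and $z^M$ converges to a point $z\in\operatorname{conv}T$. By (5), $z\le\varphi(z)$.

Write $z$ as a convex combination $\sum_{y\in T}\pi_yy$. Then $\varphi(z)=\sum_{y\in T}\pi_yF(y)$. Deleting from $T$ the points with $\pi_y=0$, we obtain (3). $\square$

## 2 Examples

The first example supplies the lower bounds in all three theorems.

**Example 1.** Call a problem with $h\ge2$ criteria *cyclic* if for every valuation there is another one that is strictly better in at least $h-1$ criteria. The simplest such problem has the valuations $y^{(1)},\dots,y^{(h)}$, where

$$y^{(j)}_i=(i-j)\bmod h\ \in\{0,1,\dots,h-1\}.\tag{6}$$

Indeed, put $y^{(h+1)}=y^{(1)}$. Then all coordinates of $y^{(j+1)}-y^{(j)}$ except the $j$–th are equal to $-1$.

Every cyclic problem with $h$ criteria has two properties.

(A) *It has no $s$–efficient valuation for $s\le h-2$.* This follows from the definition.

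(B) *If $\mathcal W$ is a family on $N_n$ with $\nu(\mathcal W)\le h$, then some problem formed by $n$ copies of these criteria has an empty core.* To see this, take $W_1,\dots,W_h\in\mathcal W$ with empty intersection, allowing repetitions. For $i\in N_n$ choose $j(i)$ with $i\notin W_{j(i)}$, and let the new criterion $i$ be the old criterion $j(i)$. A move that improves all old criteria except possibly the $j$–th improves all new criteria in $W_j$.

Clearly $\delta(Y)\le n-1$ always holds. So (6) with $n=h=s+2$ gives a problem with $\delta(Y)\le s+1$ and $C_s^n(Y)=\emptyset$.

The second example shows that, for a single problem, existence does not imply solvability.

**Example 2.** Take (6) with $h=n\ge3$, replace each positive entry $t$ by $n^2+t$, and add the valuation $y^*=(n^2,\dots,n^2)$. Every other valuation is better than $y^*$ in one criterion and worse in $n-1$. Hence $C_s^n(Y)=\{y^*\}$ for all $s\le n-2$.

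The mean of the other $n$ valuations has all coordinates equal to $n^2-(n+1)/2$. Hence $y^*\notin\Lambda^n(Y)$. In particular, even for $s=n-1\ge\delta(Y)$ the inclusion $C_s^n(Y)\subseteq\Lambda^n(Y)$ fails.

The third example shows the effect of ties.

**Example 3.** Fix $s$, and let $X=\{0,1,\dots,L\}$ with $L=s(s+1)+1$. Take $s+1$ copies of the criterion $-x$. For each $t\in N_L$ add the criterion equal to $1$ for $x\ge t$ and to $0$ otherwise.

The move from $x$ to $x+1$ improves $s+1$ criteria and worsens one. The move from $L$ to $0$ improves $L$ criteria and worsens $s+1$. Therefore $C_s^n(Y)=\emptyset$, although all criteria are monotone functions of one variable. So quasi-convexity alone gives no bound on $s$ in terms of the dimension.

## 3 Existence and solvability conditions

**Theorem 1.** *Let $Y$ be finite or, more generally, let $\operatorname{conv}Y$ be a polytope.*

(i) *If $\delta(Y)\le s$, then $C_s^n(Y)\cap\Lambda^n(Y)\ne\emptyset$.*

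(ii) *If $\nu(\mathcal W)>\delta(Y)+1$, then the core of $\mathcal W$ meets $\Lambda^n(Y)$.*

**Proof.** (i) Suppose the intersection is empty. For each $y\in V\cap\Lambda^n(Y)$ choose $F(y)\in Y$ with $F(y)\prec_s y$. For the other vertices put $F(y)=y$. Let $T$ be the set given by the lemma, so that $|T|\le s+1$. For $i\in N_n$ put

$$a_i=|\{y\in T:\ F_i(y)<y_i\}|,\qquad b_i=|\{y\in T:\ F_i(y)>y_i\}|.$$

If $a_i>0$, then (3) gives $b_i\ge1$, and hence $a_i\le|T|-1\le s$. Thus $a_i\le sb_i$ for every $i$. Summation over $i$ yields

$$\sum_{y\in T}(F(y)-y)^-\le s\sum_{y\in T}(F(y)-y)^+.$$

This contradicts the relations $F(y)\prec_sy$, $y\in T$.

(ii) Suppose the core misses $\Lambda^n(Y)$. For each $y\in V\cap\Lambda^n(Y)$ choose $F(y)\in Y$ and $W_y\in\mathcal W$ with $F_i(y)<y_i$ for all $i\in W_y$, and put $F(y)=y$ for the other vertices. The lemma gives a set $T$ with $|T|<\nu(\mathcal W)$. So the sets $W_y$, $y\in T$, have a common element $i$. The $i$–th coordinate of the sum (3) is then negative, a contradiction. $\square$

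By Example 1, the bound $s$ in (i) cannot be replaced by $s+1$. By Example 2, the conclusion cannot be strengthened to an inclusion.

We now pass from single problems to classes. Let $X$ be finite, and regard functions on $X$ as points of $\mathbf R^X$. Call a class $\mathcal F\subseteq\mathbf R^X$ *solid* if it has nonempty interior and is closed under linear convolution, i.e. under addition and multiplication by positive numbers. For such a class

$$\operatorname{int}\mathcal F+\mathcal F\subseteq\operatorname{int}\mathcal F.\tag{7}$$

Put

$$h(\mathcal F)=\max\Bigl\{\bigl|\arg\min_{x\in X}g(x)\bigr|:\ g\in\operatorname{int}\mathcal F\Bigr\}.$$

This number refers to scalar problems only. A *problem of the class* is a problem with any number $n\ge2$ of criteria from $\mathcal F$.

**Theorem 2.** *Let $\mathcal F$ be a solid class on a finite set $X$, and let $s\ge1$. The following statements are equivalent:*

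(a) *$C_s^n(Y)\ne\emptyset$ for every problem of the class;*

(b) *$C_s^n(Y)\cap\Lambda^n(Y)\ne\emptyset$ for every problem of the class;*

(c) *$\delta(Y)\le s$ for every problem of the class;*

(d) *$h(\mathcal F)\le s+1$.*

*Moreover, a family $\mathcal W$ on $N_n$ has a nonempty core for all $f_1,\dots,f_n\in\mathcal F$ if and only if $\nu(\mathcal W)>h(\mathcal F)$. In that case the core always meets $\Lambda^n(Y)$.*

**Proof.** Put $h=h(\mathcal F)$.

*Step 1: every problem of the class satisfies $\delta(Y)\le h-1$.* Fix $\lambda>0$ and $g\in\operatorname{int}\mathcal F$. Let $A\subseteq X$ be the set of minimizers of $\lambda\cdot f$, so that $\Lambda^n(Y,\lambda)=f(A)$. For $z\in\operatorname{conv}f(A)$, let $\pi$ be an optimal solution of the linear program

$$\sum_{x\in A}\pi_xg(x)\to\min,\qquad \sum_{x\in A}\pi_xf(x)=z,\quad\sum_{x\in A}\pi_x=1,\quad\pi\ge0.$$

By duality there is $\alpha\in\mathbf R^n$ such that every $x$ with $\pi_x>0$ minimizes $g+\alpha\cdot f$ on $A$. Consider the function

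$$g'=g+\sum_{i=1}^n(\alpha_i+M\lambda_i)f_i.$$

For large $M$ all the coefficients $\alpha_i+M\lambda_i$ are positive, so $g'\in\operatorname{int}\mathcal F$ by (7). For large $M$ all minimizers of $g'$ also lie in $A$, where $g'$ differs from $g+\alpha\cdot f$ by a constant.

Hence every $x$ with $\pi_x>0$ minimizes $g'$ on $X$, and there are at most $h$ such points. So the convex set $\operatorname{conv}f(A)$ is covered by finitely many polytopes with at most $h$ vertices each. Its dimension is therefore at most $h-1$.

*Step 2: if $h\ge2$, the class contains a cyclic problem with $h$ criteria.* Let $g\in\operatorname{int}\mathcal F$ have exactly the minimizers $x^1,\dots,x^h$. Using (6), define for $i\in N_h$

$$f_i(x^j)=g(x^j)+\varepsilon y_i^{(j)}\quad(j\in N_h),\qquad f_i(x)=g(x)\ \text{ for all other } x.$$

For small $\varepsilon>0$ these functions belong to $\mathcal F$, and $x^1$ is strictly better in all criteria than any alternative outside $\{x^1,\dots,x^h\}$. By Example 1, each $x^j$ is improved in $h-1$ criteria by the next point in the cyclic order.

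Step 1 gives (d)$\Rightarrow$(c), Theorem 1 gives (c)$\Rightarrow$(b), and (b)$\Rightarrow$(a) is trivial. Step 2 and property (A) give (a)$\Rightarrow$(d). The assertion on the core follows from Step 1 with Theorem 1(ii), and from Step 2 with property (B). $\square$

For $\mathcal F=\mathbf R^X$ we have $h(\mathcal F)=|X|$, and the last assertion is Nakamura's theorem [6] for preferences given by numerical criteria.

The set of $s$–efficient alternatives does not change under strictly increasing transformations of the scales, whereas $\delta(Y)$ may change. Geometric scales of type (1) therefore turn Theorem 1 into a purely ordinal test. Such scales were used to describe lattice-free simplices as faces of a polyhedron by Bárány, Howe and Scarf [17].

Say that a set $T\subseteq Y$ with $|T|\ge2$ *admits a compromise* if some $y\in Y$ satisfies $y_i\le\max_{t\in T}t_i$ for all $i\in N_n$, with strict inequality whenever the $i$–th criterion is not constant on $T$.

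**Corollary 1.** *Let $Y$ be finite. Each of the following conditions implies $C_s^n(Y)\ne\emptyset$.*

(i) *Every set of $s+2$ valuations has a subset that admits a compromise.*

(ii) *Distinct valuations differ in every coordinate, and every system $y_i<b_i$, $i\in N_n$, with no solution in $Y$ has a subsystem of at most $s+1$ inequalities with no solution in $Y$.*

**Proof.** (i) Replace the $l$–th smallest value of each criterion by $(s+2)^l$. Suppose that some set $\Lambda^n(Y,\lambda)$ now has at least $s+2$ elements. Then it contains a set $T$ with $2\le|T|\le s+2$ that admits a compromise $y$.

Let $\bar t$ be the mean of $T$. If criterion $i$ is constant on $T$, then $y_i\le\bar t_i$. Otherwise

$$y_i\le\frac{1}{s+2}\max_{t\in T}t_i<\bar t_i.$$

The second case occurs for some $i$, so $\lambda\cdot y<\lambda\cdot\bar t$. This is impossible. Hence $\delta(Y)\le s$ on the new scales, and Theorem 1 applies.

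(ii) Let $|T|=s+2$ and $b_i=\max_{t\in T}t_i$. Each inequality $y_i<b_i$ excludes exactly one point of $T$, so any $s+1$ of them have a common solution. Then the whole system has a solution, which is a compromise for $T$. $\square$

Pairwise intersecting subtrees of a tree have a common vertex. So for $s=1$, part (ii) contains the existence theorems of Black [10] and Demange [11] for strict preferences on a finite line or tree.

## 4 Convex and submodular criteria

Let $X\subset\mathbf R^d$ be finite. A function on $X$ is called *convex* if it is the restriction of a convex function $\mathbf R^d\to\mathbf R$. A set $T\subseteq X$ is called *free* if every point of $X\cap\operatorname{conv}T$ is a vertex of $\operatorname{conv}T$. Let $H(X)$ be the largest size of a free set. This is the Helly number of $X$ (see [13]), but we use only the definition just given.

**Corollary 2.** *All problems with convex criteria on a finite set $X\subset\mathbf R^d$ have an $s$–efficient valuation if and only if $s\ge H(X)-1$. In that case one such valuation lies in $\Lambda^n(Y)$.*

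*In particular, let $X=K\cap\mathbf Z^d$ for a bounded convex set $K$. Then for any number of convex criteria*

$$C_s^n(Y)\cap\Lambda^n(Y)\ne\emptyset\qquad\text{for all } s\ge2^d-1.$$

*If $\{0,1\}^d\subseteq X$, then for each smaller $s$ the set $C_s^n(Y)$ can be empty.*

**Proof.** Let $\mathcal F$ be the class of convex functions on $X$, and put $g_0(x)=x\cdot x$. Every function $g$ close enough to $g_0$ satisfies

$$g(x')>g(x)+2x\cdot(x'-x)\qquad(x,x'\in X,\ x\ne x').$$

Such a function agrees on $X$ with a maximum of affine functions. Thus $g_0\in\operatorname{int}\mathcal F$, and $\mathcal F$ is solid. We show that $h(\mathcal F)=H(X)$.

Let $g\in\operatorname{int}\mathcal F$, and let $T$ be its set of minimizers. Since $g-\varepsilon g_0\in\mathcal F$ for small $\varepsilon>0$, the function $g$ has a strictly convex extension. A point of $X\cap\operatorname{conv}T$ that is not a vertex would have a value below the minimum. Hence $T$ is free.

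Conversely, let $T$ be a nonempty free set. For $t\in T$ choose an affine function $\ell_t$ with $\ell_t(t)=1$ and $\ell_t\le0$ on $T\setminus\{t\}$. Take $c>\max_Xg_0$ and put

$$g(x)=g_0(x)+\sum_{t\in T}(c-g_0(t))\max\{0,\ell_t(x)\}+M\operatorname{dist}(x,\operatorname{conv}T).$$

By (7), $g\in\operatorname{int}\mathcal F$. It equals $c$ on $T$, and for large $M$ it exceeds $c$ on $X\setminus T$. So $h(\mathcal F)=H(X)$, and Theorem 2 applies.

If $X=K\cap\mathbf Z^d$, then the midpoint of two points of $X$ congruent modulo $2$ belongs to $X$. Two such points cannot lie in one free set. This standard parity argument gives $H(X)\le2^d$. The set $\{0,1\}^d$ is free whenever it lies in $X$. $\square$

Under a stronger convexity assumption the threshold becomes linear in $d$. For $x,x'\in\mathbf Z^d$ let $u=\lfloor(x+x')/2\rfloor$ and $v=\lceil(x+x')/2\rceil$, with coordinatewise rounding. A set $X\subset\mathbf Z^d$ and a function $g$ on it are *$L^\natural$–convex* [18] if for all $x,x'\in X$ we have $u,v\in X$ and

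$$g(x)+g(x')\ge g(u)+g(v).\tag{8}$$

On $X=\{0,1\}^d$ these are exactly the submodular functions.

**Corollary 3.** *Let the finite set $X\subset\mathbf Z^d$ and all criteria be $L^\natural$–convex. Then $C_s^n(Y)\cap\Lambda^n(Y)\ne\emptyset$ for all $s\ge d$. If $\{0,1\}^d\subseteq X$, then for each smaller $s$ the set $C_s^n(Y)$ can be empty.*

**Proof.** Let $\mathcal F$ be the class defined by (8). Call a pair $x,x'$ *trivial* if $x-x'$ or $x'-x$ lies in $\{0,1\}^d$. For trivial pairs (8) is an identity. Put $\psi(t)=t(t-1)$ and

$$g_0(x)=\sum_{a}\psi(x_a)+\sum_{a<b}\psi(x_a-x_b).$$

Let $\ell$ be one of the forms $x_a$ or $x_a-x_b$. Then $\ell(u)+\ell(v)=\ell(x)+\ell(x')$ and $|\ell(v)-\ell(u)|\le1$. Hence $\psi\circ\ell$ satisfies (8), and does so strictly if $|\ell(x-x')|\ge2$.

Every nontrivial pair has such a form $\ell$. So $g_0$ satisfies (8) strictly for all nontrivial pairs. It follows that $g_0\in\operatorname{int}\mathcal F$, and $\mathcal F$ is solid.

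Any $g\in\operatorname{int}\mathcal F$ also satisfies these strict inequalities, since $g-\varepsilon g_0\in\mathcal F$ for small $\varepsilon>0$. Thus any two minimizers of $g$ form a trivial pair. The minimizers therefore form a chain in a translate of $\{0,1\}^d$, and $h(\mathcal F)\le d+1$.

If $\{0,1\}^d\subseteq X$, the minimizers of $g_0$ are the $d+1$ Boolean vectors with $x_1\ge\dots\ge x_d$, so $h(\mathcal F)=d+1$. It remains to apply Theorem 2. $\square$

Finally, we allow continuous variables together with integer ones. A *polyhedral* function is a maximum of finitely many affine functions.

**Theorem 3.** *Let $K\subset\mathbf R^{k+m}$ be compact and convex, $k+m\ge1$, $X=K\cap(\mathbf Z^k\times\mathbf R^m)\ne\emptyset$, and*

$$h=2^k(m+1).$$

(i) *If $K$ is a polytope and the criteria are polyhedral, then $\delta(Y)\le h-1$, and $C_s^n(Y)\cap\Lambda^n(Y)\ne\emptyset$ for all $s\ge h-1$.*

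(ii) *If the criteria are lower semicontinuous and quasi-convex on $K$, then every family $\mathcal W$ with $\nu(\mathcal W)>h$ has a nonempty core. In particular, this holds for every quota $q>(1-1/h)n$.*

(iii) *Let $K=[0,1]^k\times\Delta$, where $\Delta$ is an $m$–dimensional simplex. Then, even with polyhedral criteria, $C_s^n(Y)$ can be empty for each $s<h-1$, and the core can be empty for each $\mathcal W$ with $\nu(\mathcal W)\le h$.*

**Proof.** (i) The set $X$ is a finite union of polytopes on each of which $f$ is affine. So $\operatorname{conv}Y$ is a polytope, and by Theorem 1 it suffices to bound $\delta(Y)$.

Fix $\lambda>0$, and let $A$ be the set of minimizers of $\lambda\cdot f$ on $X$. Consider the finitely many nonempty sets

$$A_p=A\cap(\{p\}\times\mathbf R^m),\qquad p\in\mathbf Z^k.$$

Each $A_p$ is compact and convex. A positive combination of the convex functions $f_i$ is constant on $A_p$, so every $f_i$ is affine there. Hence $f(A_p)$ is a convex set of dimension at most $m$.

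Every $z\in\operatorname{conv}f(A)$ is therefore a convex combination

$$z=\sum_p\pi_pf(x^p),\qquad x^p\in A_p.$$

By compactness we may choose this representation so that $\sum_p\pi_p\,(p\cdot p)$ is minimal.

Suppose that $\pi_p,\pi_{p'}>0$ for two distinct vectors $p,p'$ congruent modulo $2$. Then $x=(x^p+x^{p'})/2$ lies in $X$, and

$$f(x)\le\tfrac12\bigl(f(x^p)+f(x^{p'})\bigr).$$

Since $\lambda>0$ and $x^p,x^{p'}\in A$, equality holds in every coordinate. Thus $x\in A_{p''}$, where $p''=(p+p')/2$.

Transfer the same small weight from each of $x^p$ and $x^{p'}$ to $x$. Then merge $x$ with $x^{p''}$, using that $f$ is affine on $A_{p''}$. This preserves $z$ and strictly decreases $\sum_p\pi_p\,(p\cdot p)$, a contradiction.

So at most $2^k$ of the weights are positive. The convex hull of at most $2^k$ sets of dimension at most $m$ has dimension at most $h-1$. Finitely many such hulls cover $\operatorname{conv}f(A)$, and therefore $\delta(Y)\le h-1$.

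(ii) Suppose the core is empty. We construct a polyhedral problem with an empty core. Distances are taken in the maximum norm.

For $w\in X$ the set $Q_i(w)=\{x\in K:\ f_i(x)\le f_i(w)\}$ is compact and convex. The relatively open sets

$$\{x\in X:\ \operatorname{dist}(x,Q_i(w))>\varepsilon\ \text{ for all } i\in W\},\qquad w\in X,\ W\in\mathcal W,\ \varepsilon>0,$$

cover the compact set $X$. Hence there are a finite set $Z\subseteq X$ and a number $\varepsilon>0$ such that for each $x\in X$ some $w\in Z$ and $W\in\mathcal W$ satisfy

$$\operatorname{dist}(x,Q_i(w))>\varepsilon,\qquad i\in W.\tag{9}$$

Let $D$ be the diameter of $K$, and take $M>\max\{1,D/\varepsilon\}$. For a fixed $i$, let $c_1<\dots<c_t$ be the values of $f_i$ on $Z$. Put

$$P_l=\operatorname{conv}\{w\in Z:\ f_i(w)\le c_l\},\qquad g_i(x)=\max_{1\le l\le t}M^l\operatorname{dist}(x,P_l).$$

The function $g_i$ is polyhedral. Let $x,w,i$ satisfy (9), and let $f_i(w)=c_l$. Then $w\in P_{l'}$ for all $l'\ge l$, and $P_l\subseteq Q_i(w)$. Consequently

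$$g_i(w)\le M^{l-1}D<M^l\varepsilon<g_i(x).$$

So the problem with the criteria $g_1,\dots,g_n$ on $\operatorname{conv}Z\cap(\mathbf Z^k\times\mathbf R^m)$ has an empty core. This contradicts part (i) and Theorem 1(ii). The assertion on quotas follows from (2).

(iii) Here $X$ is the union of the simplices $\{p\}\times\Delta$, $p\in\{0,1\}^k$. Number their vertices $v^1,\dots,v^h$ so that the vertices of each simplex are consecutive.

For $i\in N_h$, let $\ell_{i,p}$ be the affine function on $\mathbf R^m$ with $\ell_{i,p}(u)=y_i^{(j)}$ whenever $v^j=(p,u)$, where $y^{(j)}$ is given by (6). Put

$$f_i(z,u)=\max_{p\in\{0,1\}^k}\Bigl(\ell_{i,p}(u)-h\sum_{a:\,p_a=0}z_a-h\sum_{a:\,p_a=1}(1-z_a)\Bigr).$$

Since $0\le\ell_{i,p}\le h-1$ on $\Delta$, we have $f_i(p,u)=\ell_{i,p}(u)$ on $X$.

Let $x\in X$. Suppose first that $x$ has a positive barycentric coordinate at a vertex $v^j$ that is not the last vertex of its simplex. Then transfer this weight to $v^{j+1}$. Otherwise $x$ is itself a last vertex $v^j$, and we move to the next vertex in the cyclic order.

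In both cases $f$ changes by a positive multiple of $y^{(j+1)}-y^{(j)}$. So the problem is cyclic, and properties (A) and (B) complete the proof. $\square$

For $k=0$, Theorem 3(ii) gives the existence theorems of [7–9] for preferences represented by criteria. For $m=0$, it shows that integrality raises the critical quota from $1-1/(k+1)$ to $1-2^{-k}$. In the plane this is a change from $2/3$ to $3/4$, and the bound does not depend on the number of feasible points.

Two questions are left open. The weights in the lemma come from a fixed point, and we give no polynomial algorithm for computing them. Also, Theorem 2 does not cover classes with empty interior. For linear criteria on an arbitrary finite set $X\subset\mathbf R^d$, Theorem 1 shows that $s\ge d$ suffices, but we do not determine the least such $s$ for a given $X$.
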